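\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kld}{\mathrm{KL}}
\newcommand{\diag}{\mathbf{Diag}}
\allowdisplaybreaks

\begin{document}
\title[Convergence time and discretization of the Physarum dynamics]{On the Exact Convergence Time and the Discretization\\ of the Physarum Dynamics for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics is a system of differential equations that solves linear programs with positive costs. Bonifaci proved that, from a feasible start, it reaches relative accuracy $\eps$ in time $6(\Lambda+K)/\eps$, where $\Lambda$ is the logarithm of the initial approximation ratio and $K$ is a relative entropy. He conjectured that some discretization is similarly efficient. We show that the worst-case time is exactly $\Lambda-\ln(1+\eps)+K/\eps$, and that almost the same bound holds from infeasible starts. We then prove the conjecture. For every instance with $n$ variables and every $h\le 1/(100\sqrt n)$, a deterministic stabilized Euler scheme with steps of size at most $h$ follows the trajectory at all times with relative error at most $12h\sqrt n$. From any positive start, its number of steps is polynomial in the input length and $1/\eps$. From a feasible start, a long-step variant replaces $1/\eps$ by $\ln(1/\eps)$. The plain Euler method and the standard explicit Runge--Kutta methods need exponentially many steps, however their step sizes are chosen.
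\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}
When a natural process appears to solve an optimization problem, one can ask how long it takes, and whether a computer can imitate it at a comparable cost. A well-studied case is the slime mold \emph{Physarum polycephalum}, which finds shortest paths in mazes \cite{NYT}. The differential equations proposed as a model of this behavior \cite{TKN} have a directed variant \cite{IJNT}, which extends to all linear programming (LP) problems with positive costs \cite{JZ,SV}.

For this \emph{Physarum dynamics}, Bonifaci \cite{Bon} obtained a bound on the time to approximate optimality in which the data appear only inside logarithms. His theorem requires a feasible starting point and concerns continuous time. The published bounds for infeasible starts and for discretizations grow polynomially with the costs and with the subdeterminants of the constraint matrix, so they can be exponential in the input length. Bonifaci conjectured that some discretization is about as efficient as the continuous process. He also raised the possibility that Euler's method is inadequate and that a Runge--Kutta method might help.

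In this paper we replace the bound of \cite{Bon} by the exact worst-case value, remove the feasibility assumption, and carry the result over to discrete time. The obstacle to discretization turns out to be stiffness. Higher order does not overcome it, but a small correction to the resistances does.

\subsection{Linear programming and the Physarum dynamics}
\label{sec:def}
Let $\vec A\in\Real^{N\times E}$ have full row rank, let $\vec b\in\Real^N$ be nonzero, and let $\vec c\in\Real^E_{>0}$. Put $n=|E|$ and $\cost(\vec x)=\vec c\tp\vec x$. We assume that the problem
\begin{equation}
\label{eq:LP}
\min\ \cost(\vec x)\quad\text{s.t.}\quad \vec A\vec x=\vec b,\quad \vec x\ge\vec 0
\end{equation}
is feasible. Fix any optimal solution $\vec x^*$, and write $\opt=\cost(\vec x^*)>0$.

For $\vec x>\vec 0$, define
\[
\vec R=\diag(c_j/x_j),\qquad \vec L=\vec A\vec R^{-1}\vec A\tp,\qquad \vec q(\vec x)=\vec R^{-1}\vec A\tp\vec L^{-1}\vec b .
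\]
The \emph{(directed) Physarum dynamics} with starting point $\vec s>\vec 0$ is
\begin{equation}
\label{eq:ode}
\dot{\vec x}=\vec q(\vec x)-\vec x,\qquad \vec x(0)=\vec s .
\end{equation}
The start is \emph{feasible} if $\vec A\vec s=\vec b$. Since $\vec A\vec q=\vec b$, every solution satisfies
\begin{equation}
\label{eq:bt}
\vec A\vec x(t)=\vec b(t):=\vec b+e^{-t}(\vec A\vec s-\vec b).
\end{equation}

The \emph{cost shares} of a nonzero vector $\vec z\ge\vec 0$ are the numbers $c_jz_j/\cost(\vec z)$, which form a probability distribution on $E$. Let $\vec\xi^0$ and $\vec\xi^*$ be the cost shares of $\vec s$ and $\vec x^*$. Our bounds use the parameters
\[
\Lambda=\ln\frac{\cost(\vec s)}{\opt},\qquad
K=\kld(\vec\xi^*,\vec\xi^0)=\sum_j\xi^*_j\ln\frac{\xi^*_j}{\xi^0_j},\qquad
\kappa=\max_j\,\ln\frac1{\xi^0_j}.
\]
Note that $0\le K\le\kappa$. For rational data, $|\Lambda|$ and $\kappa$ are polynomially bounded in the encoding length of $(\vec A,\vec b,\vec c,\vec s)$. We measure errors in the norm $\|\vec z\|_{\vec c}=\sum_jc_j|z_j|$.

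\subsection{A stabilized Euler scheme}
\label{sec:scheme}
The scheme has one parameter, a step size $0<h\le 1/(100\sqrt n)$. This size is reached after a warm-up: let
\[
h_k=h\cdot\min\Big\{1,\ \tfrac12e^{-\kappa/2}\Big(1+\frac1{200\sqrt n}\Big)^k\Big\},\qquad
k_0=\big\lceil 201\sqrt n\,(\kappa/2+\ln2)\big\rceil,
\]
so that $h_k=h$ for $k\ge k_0$. Start from $\vec x^0=\vec s$ and $t_0=0$. Step $k$ has three parts.

\smallskip
\noindent\emph{Resistances.} Set
\begin{equation}
\label{eq:res}
\eta_k=100\,h_k^2\,\cost(\vec x^k),\qquad
\vec R_k=\diag\Big(\frac{c_j}{x^k_j}+\frac{\eta_k}{(x^k_j)^2}\Big),\qquad
\|\vec z\|_k^2=\vec z\tp\vec R_k\vec z .
\end{equation}

\noindent\emph{Time increment.} Let $\vec v^k$ minimize $\vec c\tp\vec v+\frac12\|\vec v\|_k^2$ subject to $\vec A\vec v=\vec b-\vec A\vec x^k$. Put $t_{k+1}=t_k+\Delta_k$, where
\begin{equation}
\label{eq:adm}
0<\Delta_k\le\bar\Delta_k:=h_k\sqrt{\cost(\vec x^k)}\,\big/\,\|\vec v^k\|_k .
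\end{equation}
The \emph{standard rule} is $\Delta_k=\min\{h_k,\bar\Delta_k\}$. For feasible starts we also consider the \emph{long-step rule} $\Delta_k=\bar\Delta_k$. (If $\vec v^k=\vec 0$ in that case, then $\vec c$ is in the row space of $\vec A$ and every feasible point is optimal. We exclude these trivial instances when using the long-step rule.)

\smallskip
\noindent\emph{Update.} Set $\vec x^{k+1}=\vec x^k+\vec d^k$, where
\begin{equation}
\label{eq:step}
\begin{gathered}
\vec d^k=\arg\min\big\{(\vec g^k)\tp\vec d+\tfrac12\|\vec d\|_k^2\ :\ \vec A(\vec x^k+\vec d)=\vec b(t_{k+1})\big\},\\
g^k_j=c_j\Big(t_{k+1}+\ln\frac{x^k_j}{s_j}\Big)-\frac{\eta_k}{x^k_j}.
\end{gathered}
\end{equation}

A step requires at most two linear solves, both with the matrix $\vec A\vec R_k^{-1}\vec A\tp$. The scheme does not use $\opt$, $\vec x^*$ or the target accuracy. If $\eta_k$ is replaced by $0$, then $\vec v^k=\vec q(\vec x^k)-\vec x^k$. If in addition the start is feasible and $\vec x^k=\vec x(t_k)$, then $\vec d^k=\Delta_k\vec v^k$ is exactly the Euler step, by Lemma~\ref{lem:traj} below. Thus the scheme modifies Euler's method in two ways: it feeds back the error made so far, and it adds terms proportional to $h^2$.

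\subsection{Our contribution}
\label{sec:our}
Our first result determines the convergence time of the continuous dynamics.

\begin{theorem}
\label{thm:cont}
Let $\vec x(t)$, $t\ge0$, solve \eqref{eq:ode}, and let $\eps>0$.
\begin{enumerate}
\item[(a)] If $\vec s$ is feasible, then $\vec x(t)$ is feasible, and $\cost(\vec x(t))\le(1+\eps)\opt$ whenever
\[ t\ge\Lambda-\ln(1+\eps)+K/\eps . \]
\item[(b)] If $\vec s>\vec 0$ is arbitrary and $\eps\le1/2$, then $\vec A\vec x(t)-\vec b=e^{-t}(\vec A\vec s-\vec b)$, and $\cost(\vec x(t))\le(1+\eps)\opt$ whenever
\[ t\ge\Lambda+\ln(1/\eps)+K/\eps . \]
\item[(c)] The threshold in (a) is exact for all $\eps>0$, $K>0$ and $\Lambda>\ln(1+\eps)$. It is the supremum of the time needed to reach cost $(1+\eps)\opt$, over all instances and feasible starts with these values of $\Lambda$ and $K$. Transshipment problems with three nodes and four arcs approach the supremum.
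\end{enumerate}
\end{theorem}

The term $\ln(1/\eps)$ in (b) is needed. For one variable and the constraint $x=1$, we have $K=0$, and the time from $s>1+\eps$ is $\ln((s-1)/\eps)$. By Hoffman's bound \cite{Hof}, the distance from $\vec x(t)$ to the feasible region is at most $He^{-t}\|\vec A\vec s-\vec b\|$, where $H$ depends only on $\vec A$. So if proximity to a feasible point is also required, the conditioning of $\vec A$ enters the time only through $\ln H$.

Our main result is that these bounds survive discretization. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\begin{theorem}
\label{thm:disc}
Let $\vec s>\vec 0$, $0<h\le1/(100\sqrt n)$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] For any increments satisfying \eqref{eq:adm} and all $k\ge0$, we have $\vec x^k>\vec 0$, $\vec A\vec x^k=\vec b(t_k)$ and
\[ \|\vec x^k-\vec x(t_k)\|_{\vec c}\le12\,h\sqrt n\cdot\cost(\vec x(t_k)). \]
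Parts (a) and (b) of Theorem~\ref{thm:cont} hold for $(\vec x^k,t_k)$ in place of $(\vec x(t),t)$, with $K+153nh^2$ in place of $K$.
\item[(b)] If $\vec s$ is feasible, the standard rule gives $\Delta_k=h_k$. All iterates are feasible, and $\cost(\vec x^k)\le(1+\eps)\opt$ for
\[ k\ge k_0+\frac1h\Big(\Lambda+\frac{K+153nh^2}{\eps}\Big). \]
\item[(c)] If $\vec s$ is feasible, the long-step rule gives feasible iterates of decreasing cost, and reaches cost at most $(1+\eps)\opt$ within
\[ O\Big(\frac{\Lambda+\kappa+\sqrt{K+1}\,\ln(1/\eps)}{h}\Big)\quad\text{steps.} \]
\item[(d)] If $\vec s>\vec 0$ is arbitrary, the standard rule passes any given time $T\ge0$ within $O\big((T+|\Lambda|+\kappa+1)^2/h\big)$ steps.
\end{enumerate}
\end{theorem}

With $h=1/(100\sqrt n)$, part (b) gives $O(\sqrt n\,(\Lambda+\kappa+(K+1)/\eps))$ steps, which proves the conjecture of \cite{Bon}. The price of discretization is the factor $\sqrt n$ and the additive warm-up. The bound in (c) is polynomial in the input length and in $\ln(1/\eps)$ simultaneously. This is compatible with Theorem~\ref{thm:cont}(c), because one step can cover a long time interval. Part (d) applies, for example, to the start $s_j=1/c_j$, for which $K\le\kappa=\ln n$. We count steps in exact real arithmetic, including logarithms, exponentials and square roots, and do not analyze rounding errors.

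Some stabilization is necessary. Theorem~\ref{thm:rk} gives an instance with three variables on which the Euler, midpoint, Heun and classical Runge--Kutta methods all need exponentially many steps.

\subsection{Related work}
\label{sec:related}
Ito et al.\ \cite{IJNT} proved convergence of \eqref{eq:ode} for transshipment problems, and Johannson and Zou \cite{JZ} proposed it for general LPs. Straszak and Vishnoi \cite{SV} proved existence and convergence from every positive start. For integer data, their time bound is logarithmic in the inverse accuracy, but polynomial in $\|\vec b\|_1$, $\|\vec c\|_1$ and the largest absolute subdeterminant $\mathcal D$ of $\vec A$. The result that we improve reads as follows in our notation.

\begin{theorem}[{\cite[Theorem 1.1]{Bon}}]
\label{thm:bon}
If $\vec s>\vec 0$ is feasible, then $\vec x(t)$ is feasible for all $t\ge 0$, and $\cost(\vec x(t))\le(1+\eps)\opt$ for $t\ge6(\Lambda+K)/\eps$.
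\end{theorem}

Straszak and Vishnoi also showed that a trajectory with feasible start is a path of entropy-regularized optima. Several results from other areas therefore apply to such trajectories. The general estimate for Hessian gradient flows \cite{ABB} gives the time $(e^\Lambda-1-\Lambda+K)/\eps$. The exponential rates of \cite{Weed,MCM} depend on gaps between vertices. An inequality of Chou, Maly and Rauhut \cite[Theorem 2.1]{CMR} on implicit bias translates into the time $\Lambda+\kappa/\eps$; Malitsky and Posch \cite[Section 3.1]{MP} refine that inequality for uniform starts and show that it is nearly sharp. Our proof of Theorem~\ref{thm:cont}(a) is a sharpening of this calculation. The additional content of Section~\ref{sec:cost} is the matching lower bound, and an argument that tolerates both infeasibility and discretization error.

In discrete time, the Euler analysis of \cite{SV} uses a feasible start and steps of order $\eps/(\|\vec c\|_1\mathcal D)^2$. Becker et al.\ \cite{BBKKM} made the step size independent of $\eps$ and admitted the larger class of strongly dominating starts. Their number of steps is logarithmic in $1/\eps$, but polynomial in the costs, the subdeterminants and the inverse optimality gap. Lee and Vempala \cite[Section 5.3]{LV} applied a collocation method, building on the convergence estimate of \cite{SV}. Theorem~\ref{thm:disc} avoids all these polynomial dependences and allows every positive start.

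The stabilization is borrowed from interior point methods. Update \eqref{eq:step} is a Newton step for an entropy objective with a logarithmic barrier. Such objectives are known to be minimizable in polynomial time \cite{Zhu,KZ,PY}, and Lemma~\ref{lem:newton} is a version of the usual quadratic convergence estimate \cite{NN}. Adding a small barrier to the entropy is also a known device in online learning \cite{BCL}, and measuring steps in the local norm, as in \eqref{eq:adm}, is standard \cite{NT}. Here the barrier weight is tied to the step size and to the current cost, while the path parameter is physical time. This is what gives an integrator whose error is uniform over all times and instances. We do not claim an improvement in the complexity of linear programming itself.

\subsection{Organization of the paper}
Section~\ref{sec:basic} introduces certificates, which show that a point is close to the trajectory. Section~\ref{sec:cost} bounds the cost of a certified point and proves Theorem~\ref{thm:cont}. Section~\ref{sec:track} shows that the scheme maintains a certificate. Section~\ref{sec:count} counts its steps and completes the proof of Theorem~\ref{thm:disc}. Section~\ref{sec:rk} contains the lower bound for classical methods.

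\section{Basic properties of the dynamics}
\label{sec:basic}
\subsection{Notation}
Vectors and matrices are set in boldface, and sums over $j$ range over $E$. We write $C_k=\cost(\vec x^k)$. The norm $\|\cdot\|_k$ comes from the inner product $\langle\vec u,\vec z\rangle_k=\vec u\tp\vec R_k\vec z$, and its dual norm is $\|\vec z\|_k^*=\|\vec R_k^{-1}\vec z\|_k$. From \eqref{eq:res} and $100nh^2\le0.01$ we get
\begin{equation}
\label{eq:norms}
\|\vec c\|_k^*\le\sqrt{C_k},\qquad \|\vec x^k\|_k^2=C_k+n\eta_k\le1.01\,C_k .
\end{equation}
We use the nonnegativity of relative entropy, and the elementary inequality
\begin{equation}
\label{eq:elem}
(u-z)\ln\frac uz\ \ge\ \frac{(u-z)^2}{\max\{u,z\}}\ \ge\ \max\{u,z\}-2\min\{u,z\}\qquad(u,z>0).
\end{equation}

\subsection{Intuition: The network case}
Suppose $\vec A$ is a reduced incidence matrix. Arc $j$ is then a tube with length $c_j$, cross-section $x_j$ and volume $c_jx_j$, and $\vec q$ is the electrical flow for the resistances $c_j/x_j$. The relative growth rate of a tube is its potential drop per unit length, minus one. A very short tube that points against the flow therefore shrinks at an enormous rate. Its volume soon becomes irrelevant, yet Euler's method must keep taking tiny steps to keep it positive.

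In the stabilized scheme, $\eta_k$ is a volume scale. Tubes with $c_jx_j\gg\eta_k$ behave almost as before. In smaller tubes, the extra resistance limits the relative change per step, and the term $-\eta_k/x_j$ acts as a battery that keeps the tube open. Each tube contributes an error of about $\eta_k$, for a total of $n\eta_k$. The next definition makes this accounting precise for general matrices.

\subsection{Certificates}
\begin{definition}
Let $t\ge0$, $\vec x>\vec 0$ and $\vec A\vec x=\vec b(t)$. A \emph{certificate} for $(\vec x,t)$ is a pair $(\vec y,\vec\nu)\in\Real^N\times\Real^E_{\ge0}$ such that
\begin{equation}
\label{eq:cert}
c_j\Big(t+\ln\frac{x_j}{s_j}\Big)=(\vec A\tp\vec y)_j+\frac{\nu_j}{x_j}\qquad\text{for all }j\in E .
\end{equation}
Its \emph{defect} is $\omega=\sum_j\nu_j/\cost(\vec x)$.
\end{definition}

The first lemma extends the entropic description of trajectories in \cite{SV} to arbitrary starts. Its proof also recovers their existence theorem.

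\begin{lemma}
\label{lem:traj}
System \eqref{eq:ode} has a unique positive solution on $[0,\infty)$, and $(\vec x(t),t)$ has a certificate of defect $0$ for each $t\ge0$.
\end{lemma}
\begin{proof}
We have $\vec b(t)=\vec A\vec z$ for the positive vector $\vec z=(1-e^{-t})\vec x^*+e^{-t}\vec s$. Since $\vec A\tp$ is injective, the function
\[
\vec y\mapsto\sum_j\Big(c_js_j\exp\big((\vec A\tp\vec y)_j/c_j-t\big)-z_j(\vec A\tp\vec y)_j\Big)
\]
is coercive and has a positive definite Hessian. Its minimizer $\vec y(t)$ is thus unique, and is smooth in $t$ by the implicit function theorem. Also $\vec y(0)=\vec 0$.

Define $x_j(t)=s_j\exp((\vec A\tp\vec y(t))_j/c_j-t)$. The optimality condition is $\vec A\vec x(t)=\vec b(t)$, so $(\vec y(t),\vec 0)$ is a certificate. Differentiation gives $\dot{\vec x}=\vec R^{-1}\vec A\tp\dot{\vec y}-\vec x$ and $\vec A\dot{\vec x}=\vec b-\vec A\vec x$. Hence $\vec L\dot{\vec y}=\vec b$, and $\vec x(t)$ solves \eqref{eq:ode}. The solution is unique because the vector field is smooth on $\Real^E_{>0}$.
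\end{proof}

Conversely, a small defect forces a point to be near the trajectory.

\begin{lemma}
\label{lem:close}
If $(\vec x,t)$ has a certificate of defect $\omega<1$, then
\[ \|\vec x-\vec x(t)\|_{\vec c}\le\frac{\sqrt\omega}{1-\sqrt\omega}\,\cost(\vec x(t)). \]
\end{lemma}
\begin{proof}
Let $\vec z=\vec x(t)$ and $\delta=\|\vec x-\vec z\|_{\vec c}$. Subtract the equations \eqref{eq:cert} for $\vec z$ from those for $\vec x$, multiply by $x_j-z_j$, and sum. Since $\vec A(\vec x-\vec z)=\vec 0$,
\[ \sum_jc_j(x_j-z_j)\ln\frac{x_j}{z_j}=\sum_j\nu_j\Big(1-\frac{z_j}{x_j}\Big)\le\omega\,\cost(\vec x). \]
By \eqref{eq:elem} and the Cauchy--Schwarz inequality,
\[ \delta^2\le\omega\,\cost(\vec x)\sum_jc_j\max\{x_j,z_j\}\le\omega\,(\cost(\vec z)+\delta)^2 . \]
Take square roots and solve for $\delta$.
\end{proof}

\section{Convergence in cost value}
\label{sec:cost}
Given a certificate $(\vec y,\vec\nu)$ of defect $\omega$ for $(\vec x,t)$, put
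\begin{equation}
\label{eq:quant}
C=\cost(\vec x),\quad \sigma=e^{-t}\cost(\vec s),\quad
\ell=\ln\frac C\sigma=t-\Lambda+\ln\frac C\opt,\quad B=\vec b\tp\vec y .
\end{equation}
We compare $C$ with $\opt$ by bounding $B$ from both sides.

\begin{lemma}
\label{lem:sandwich}
We have
\begin{align}
B&\le\opt\,(\ell+K),\label{eq:up}\\
(1-e^{-t})B&\ge(C-\sigma)\ell-\omega C.\label{eq:low}
\end{align}
If $\vec s$ is feasible, then also $B\ge C(\ell-\omega)$.
\end{lemma}
\begin{proof}
Let $\vec\xi$ be the cost shares of $\vec x$. Then \eqref{eq:cert} reads
\begin{equation}
\label{eq:cert2}
(\vec A\tp\vec y)_j=c_j\big(\ell+\ln(\xi_j/\xi_j^0)\big)-\nu_j/x_j .
\end{equation}
For any nonzero $\vec z\ge\vec 0$ with cost shares $\vec\zeta$, it follows that
\[
\vec y\tp\vec A\vec z=\cost(\vec z)\big(\ell+\kld(\vec\zeta,\vec\xi^0)-\kld(\vec\zeta,\vec\xi)\big)-\sum_j\nu_j\frac{z_j}{x_j}.
\]
The choice $\vec z=\vec x^*$ gives \eqref{eq:up}. The choice $\vec z=\vec x$ gives $\vec y\tp\vec A\vec x\ge C(\ell-\omega)$, which is the last claim when $\vec A\vec x=\vec b$. The choice $\vec z=e^{-t}\vec s$ gives $e^{-t}\vec y\tp\vec A\vec s\le\sigma\ell$. Subtracting the last two inequalities yields \eqref{eq:low}, because $\vec A\vec x-e^{-t}\vec A\vec s=(1-e^{-t})\vec b$.
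\end{proof}

\begin{proposition}
\label{prop:cost}
Suppose $(\vec x,t)$ has a certificate of defect $\omega$. Let $\eps>0$ and $K'=K+(1+\eps)\omega$. Then $\cost(\vec x)\le(1+\eps)\opt$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\vec s$ is feasible and $t\ge\Lambda-\ln(1+\eps)+K'/\eps$;
\item[(b)] $\eps\le1/2$ and $t\ge\Lambda+\ln(1/\eps)+K'/\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume that $C>(1+\eps)\opt$, so that $\ell>t-\Lambda+\ln(1+\eps)$.

In case (a), this gives $\ell>K'/\eps\ge\omega$. Lemma~\ref{lem:sandwich} then gives $(1+\eps)(\ell-\omega)<\ell+K$. That is, $\ell<K'/\eps$, a contradiction.

In case (b), it gives $\ell>\lambda+K'/\eps$, where $\lambda=\ln(1+1/\eps)>1$. The function $ue^{-u}$ decreases for $u\ge1$, so $\ell e^{-\ell}\le\lambda e^{-\lambda}=\eps\lambda/(1+\eps)$. Using \eqref{eq:up}, \eqref{eq:low}, $\ell+K>0$ and $\sigma=Ce^{-\ell}$, we obtain
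\[ \opt\,(\ell+K)\ge C\big(\ell-\ell e^{-\ell}-\omega\big)\ge C\Big(\ell-\frac{\eps\lambda}{1+\eps}-\omega\Big). \]
The last bracket is positive, so $\ell+K>(1+\eps)(\ell-\omega)-\eps\lambda$. That is, $\ell<\lambda+K'/\eps$, again a contradiction.
\end{proof}

For the lower bound, we make the optimal solution use an arc that is very short and initially very thin.

\begin{proposition}
\label{prop:tight}
Let $\eps>0$, $K>0$, $\Lambda>\ln(1+\eps)$ and $\eps<a<e^\Lambda-1$. For all sufficiently small $\delta>0$, the problem
\[
\min\ x_1+\delta(x_2+x_3+x_4)\quad\text{s.t.}\quad x_1-x_3-x_4=1,\quad x_2+x_3=a,\quad\vec x\ge\vec 0
\]
has a feasible start with parameters exactly $\Lambda$ and $K$, from which $\cost(\vec x(t))\le(1+\eps)\opt$ requires
\[ t\ge\Lambda-\ln(1+\eps)+K/a-O(\delta). \]
Here the hidden constant depends on $\eps,K,\Lambda,a$.
\end{proposition}
\begin{proof}
A feasible point has cost $1+\delta a+x_3+(1+\delta)x_4$. So the unique optimum is $\vec x^*=(1,a,0,0)$, and $\opt=1+\delta a$. Write $\rho=e^\Lambda$. For $s_2\in(0,a/2]$, set
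\[ s_3=a-s_2,\qquad s_4=\frac{(\rho-1)\opt-s_3}{1+\delta},\qquad s_1=1+s_3+s_4 . \]
This start is positive and feasible, and has cost $\rho\,\opt$. Moreover $s_1=\rho+O(\delta)$, uniformly in $s_2$. Its relative entropy is
\[ \kld(\vec\xi^*,\vec\xi^0)=\frac1\opt\ln\frac\rho{s_1}+\frac{\delta a}\opt\ln\frac{\rho a}{s_2}. \]
This expression is continuous in $s_2$, is $O(\delta)$ at $s_2=a/2$, and tends to infinity as $s_2\to0$. For small $\delta$ we can therefore choose $s_2$ to make it equal to $K$. Then $\delta\ln(1/s_2)=K/a+O(\delta)$.

The vector $(-1,1,-1,0)$ lies in the kernel of the constraint matrix. Pair it with \eqref{eq:cert}, where $\vec\nu=\vec 0$ by Lemma~\ref{lem:traj}. This gives
\[ t=\ln\frac{s_1}{x_1(t)}+\delta\ln\frac1{s_2}+\delta\ln\frac{s_3\,x_2(t)}{x_3(t)} . \]
Suppose $\cost(\vec x(t))\le(1+\eps)\opt$. Then $x_1(t)\le(1+\eps)\opt$ and $x_3(t)\le\eps\,\opt$, so $x_2(t)\ge(a-\eps)/2$ for small $\delta$. Also $s_3\ge a/2$. The three terms are therefore at least $\Lambda-\ln(1+\eps)-O(\delta)$, $K/a-O(\delta)$ and $-O(\delta)$, respectively.
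\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Parts (a) and (b) follow from \eqref{eq:bt}, Lemma~\ref{lem:traj} and Proposition~\ref{prop:cost} with $\omega=0$. For (c), let $\delta\to0$ and then $a\to\eps$ in Proposition~\ref{prop:tight}. The constraint matrix there is the reduced incidence matrix of a digraph with three nodes and four arcs.
\end{proof}

\section{Convergence of the scheme to the trajectory}
\label{sec:track}
We now show that every iterate has a certificate of defect $O(nh^2)$. The first lemma treats a single update. Let $\vec y^{k+1}$ be the Lagrange multiplier in \eqref{eq:step}, so that
\begin{equation}
\label{eq:kkt}
\vec R_k\vec d^k+\vec g^k=\vec A\tp\vec y^{k+1}.
\end{equation}

\begin{lemma}
\label{lem:newton}
Suppose $\vec x^k>\vec 0$ and $\|\vec d^k\|_k^2<\eta_k$. Then $\vec x^{k+1}>\vec 0$, and $(\vec x^{k+1},t_{k+1})$ has a certificate $(\vec y^{k+1},\vec\nu^{k+1})$ with
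\[ \nu^{k+1}_j\le\eta_k\quad\text{for all }j,\qquad \sum_j(\eta_k-\nu^{k+1}_j)\le\|\vec d^k\|_k^2 . \]
\end{lemma}
\begin{proof}
Write $\vec x=\vec x^k$, $\eta=\eta_k$ and $u_j=d^k_j/x_j$. Since $\|\vec d^k\|_k^2=\sum_j(c_jx_j+\eta)u_j^2$, we have $|u_j|<1$. Hence $x_j^{k+1}=x_j(1+u_j)>0$. By \eqref{eq:kkt},
\[
c_j\Big(t_{k+1}+\ln\frac{x^{k+1}_j}{s_j}\Big)-(\vec A\tp\vec y^{k+1})_j
=c_j\big(\ln(1+u_j)-u_j\big)+\frac{\eta(1-u_j)}{x_j}.
\]
So \eqref{eq:cert} holds with
\[ \nu^{k+1}_j=\eta(1-u_j^2)-c_jx_j(1+u_j)\big(u_j-\ln(1+u_j)\big). \]
From $u/(1+u)\le\ln(1+u)\le u$ we get $0\le(1+u)(u-\ln(1+u))\le u^2$. Therefore
\[ 0\le\eta-\nu_j^{k+1}\le(c_jx_j+\eta)u_j^2<\eta . \]
This shows that $\vec\nu^{k+1}\ge\vec 0$, and summing over $j$ completes the proof.
\end{proof}

The initial point has the certificate $(\vec y^0,\vec\nu^0)=(\vec 0,\vec 0)$. Once $(\vec x^k,t_k)$ has a certificate $(\vec y^k,\vec\nu^k)$, define the \emph{residual} $\vec w^k$ by $w^k_j=(\nu^k_j-\eta_k)/x^k_j$. Let $\vec P_k$ be the projection onto $\ker\vec A$ that is orthogonal for $\langle\cdot,\cdot\rangle_k$.

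\begin{lemma}
\label{lem:decomp}
If $(\vec y^k,\vec\nu^k)$ is a certificate for $(\vec x^k,t_k)$, then
\begin{align}
\vec A\tp(\vec y^{k+1}-\vec y^k)&=\vec R_k\vec d^k+\Delta_k\vec c+\vec w^k,\label{eq:dy}\\
\vec P_k\vec v^k&=-\vec P_k\vec R_k^{-1}\vec c,\label{eq:Pv}\\
\vec d^k&=\Delta_k\vec P_k\vec v^k+(1-e^{-\Delta_k})(\vec I-\vec P_k)\vec v^k-\vec P_k\vec R_k^{-1}\vec w^k.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:cert}, $\vec g^k=\vec A\tp\vec y^k+\Delta_k\vec c+\vec w^k$, so \eqref{eq:kkt} gives \eqref{eq:dy}. We have $\vec P_k\vec R_k^{-1}\vec A\tp=\vec 0$, and $\vec R_k\vec v^k+\vec c$ lies in the range of $\vec A\tp$ by the definition of $\vec v^k$. This gives \eqref{eq:Pv}.

Applying $\vec P_k\vec R_k^{-1}$ to \eqref{eq:dy} yields $\vec P_k\vec d^k=\Delta_k\vec P_k\vec v^k-\vec P_k\vec R_k^{-1}\vec w^k$. Finally, $\vec A\vec d^k=\vec b(t_{k+1})-\vec b(t_k)=(1-e^{-\Delta_k})\vec A\vec v^k$, so $(\vec I-\vec P_k)\vec d^k=(1-e^{-\Delta_k})(\vec I-\vec P_k)\vec v^k$.
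\end{proof}

The next lemma shows that the residual stays small forever.

\begin{lemma}
\label{lem:inv}
For any increments satisfying \eqref{eq:adm} and all $k\ge0$, the point $\vec x^k$ is positive, $(\vec y^k,\vec\nu^k)$ is a certificate for $(\vec x^k,t_k)$ of defect at most $102nh^2\le0.0102$, and
\begin{equation}
\label{eq:inv}
\|\vec w^k\|_k^*\le\tfrac1{20}\sqrt{\eta_k}=\tfrac12h_k\sqrt{C_k}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ the defect is zero. Since $c_js_j\ge e^{-\kappa}C_0$ and $h_0=\frac12he^{-\kappa/2}$,
\[ (\|\vec w^0\|_0^*)^2=\sum_j\frac{\eta_0^2}{c_js_j+\eta_0}\le100nh_0^2e^\kappa\eta_0=25nh^2\eta_0\le\frac{\eta_0}{400}. \]

Suppose the claims hold for $k$. The first two terms of \eqref{eq:d} are orthogonal, and $0<1-e^{-\Delta_k}\le\Delta_k$. Hence, by \eqref{eq:adm} and \eqref{eq:inv},
\[ \|\vec d^k\|_k\le\Delta_k\|\vec v^k\|_k+\|\vec w^k\|_k^*\le\tfrac32h_k\sqrt{C_k}=0.15\sqrt{\eta_k}. \]
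So Lemma~\ref{lem:newton} applies. By \eqref{eq:norms}, $|C_{k+1}-C_k|=|\vec c\tp\vec d^k|\le\frac32hC_k$. The new defect is thus at most $n\eta_k/C_{k+1}\le100nh^2/0.985\le102nh^2$.

It remains to prove \eqref{eq:inv} for $k+1$. The ratio $\theta=\eta_k/\eta_{k+1}=(h_k/h_{k+1})^2\,C_k/C_{k+1}$ satisfies
\[
1-\frac1{40\sqrt n}\le\Big(1+\frac1{200\sqrt n}\Big)^{-2}\Big(1+\frac32h\Big)^{-1}\le\theta\le\Big(1-\frac32h\Big)^{-1}\le1+\frac1{40\sqrt n}.
\]
The $j$th diagonal entry of $\vec R_{k+1}$ is at least $\eta_{k+1}/(x^{k+1}_j)^2$. Together with Lemma~\ref{lem:newton}, this gives
\begin{align*}
\frac{\|\vec w^{k+1}\|_{k+1}^*}{\sqrt{\eta_{k+1}}}
&\le\frac{\|\vec\nu^{k+1}-\eta_{k+1}\vec 1\|_2}{\eta_{k+1}}
\le\frac{\|\vec\nu^{k+1}-\eta_k\vec 1\|_1}{\eta_{k+1}}+\sqrt n\,|\theta-1|\\
&\le0.15^2\cdot1.025+0.025<\frac1{20}.\qedhere
\end{align*}
\end{proof}

\section{Convergence time of the scheme}
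\label{sec:count}
\subsection{Feasible start}
If $\vec s$ is feasible, then $\vec v^k\in\ker\vec A$. By \eqref{eq:Pv} and \eqref{eq:norms},
\begin{equation}
\label{eq:feas}
\vec v^k=-\vec P_k\vec R_k^{-1}\vec c,\qquad \|\vec v^k\|_k\le\sqrt{C_k},\qquad \bar\Delta_k\ge h_k .
\end{equation}
So the standard rule advances time by exactly $h_k$. Under the long-step rule, each step makes progress either in time or in cost.

\begin{lemma}
\label{lem:trade}
With a feasible start and the long-step rule, $\Delta_k\ln(C_k/C_{k+1})\ge h_k^2/2$.
\end{lemma}
\begin{proof}
Here $\vec d^k\in\ker\vec A$ and $\Delta_k\|\vec v^k\|_k=h_k\sqrt{C_k}$. By \eqref{eq:feas}, \eqref{eq:d} and \eqref{eq:inv},
\[
C_k-C_{k+1}=\langle\vec v^k,\vec d^k\rangle_k\ge\|\vec v^k\|_k\Big(\Delta_k\|\vec v^k\|_k-\tfrac12h_k\sqrt{C_k}\Big)=\frac{h_k^2C_k}{2\Delta_k}.
\]
Now use $\ln(C_k/C_{k+1})\ge1-C_{k+1}/C_k$.
\end{proof}

\begin{proposition}
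\label{prop:long}
With a feasible start and the long-step rule, the costs $C_k$ decrease. For $\eps\le1/2$, they reach $(1+\eps)\opt$ within $O\big((\Lambda+\kappa+\sqrt{K+1}\ln(1/\eps))/h\big)$ steps.
\end{proposition}
\begin{proof}
The costs decrease by Lemma~\ref{lem:trade}, and they are at least $\opt$ by feasibility. By Lemma~\ref{lem:inv} and Proposition~\ref{prop:cost}(a), for integers $i\ge0$,
\[ C_k>(1+2^{-i})\opt\quad\Longrightarrow\quad t_k<\Lambda+2^i(K+1). \]
Let $m_{-1}=k_0$. For $i\ge0$, let $m_i$ be the first index $k\ge k_0$ with $C_k\le(1+2^{-i})\opt$. It exists because $t_k\to\infty$ by \eqref{eq:feas}.

Consider the steps $k$ with $m_{i-1}\le k\le m_i-2$. Their total duration is at most $\Lambda+2^i(K+1)$. Over these steps, $\ln C_k$ decreases by at most $\varphi_i$, where $\varphi_0=\Lambda$ and $\varphi_i=2^{1-i}$ for $i\ge1$. Take square roots in Lemma~\ref{lem:trade}, sum, and apply the Cauchy--Schwarz inequality:
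\[ m_i-m_{i-1}\le1+\frac1h\sqrt{2\varphi_i\big(\Lambda+2^i(K+1)\big)}. \]
The square root is $O(\Lambda+K+1)$ for $i=0$, and at most $2^{1-i/2}\sqrt\Lambda+2\sqrt{K+1}$ for $i\ge1$. Sum over $0\le i\le\lceil\log_2(1/\eps)\rceil$, and use $K\le\kappa$ and $k_0=O((\kappa+1)/h)$.
\end{proof}

\subsection{Arbitrary start}
From an infeasible start the velocity can be very large, and then the standard rule takes short steps. We bound their number by showing that each of them increases $\vec b\tp\vec y^k$ substantially.

Throughout this subsection we use the standard rule. Let $\sigma_k,\ell_k,B_k$ be the quantities \eqref{eq:quant} for the certificate $(\vec y^k,\vec\nu^k)$, and let $\omega_k\le0.0102$ be its defect. Define
\[ \vec q^k=\vec R_k^{-1}\vec A\tp(\vec A\vec R_k^{-1}\vec A\tp)^{-1}\vec b,\qquad a_k=\|\vec q^k\|_k/\sqrt{C_k}. \]
Thus $\vec A\vec q^k=\vec b$ and $\vec P_k\vec q^k=\vec 0$. In the network case, $a_k^2$ is the ratio of energy to cost.

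\begin{lemma}
\label{lem:dB}
For all $k$, we have $\Delta_k\ge h_k/(a_k+2)$ and
\[ B_{k+1}-B_k\ge h_kC_k(0.49\,a_k-9). \]
\end{lemma}
\begin{proof}
Since $\vec v^k-\vec q^k+\vec x^k\in\ker\vec A$, equation \eqref{eq:Pv} gives
\[ \vec v^k-\vec q^k=-(\vec I-\vec P_k)\vec x^k-\vec P_k\vec R_k^{-1}\vec c . \]
The two terms on the right are orthogonal, so $\|\vec v^k-\vec q^k\|_k\le\sqrt{2.01\,C_k}\le2\sqrt{C_k}$ by \eqref{eq:norms}. As $\Delta_k=h_k/\max\{1,\|\vec v^k\|_k/\sqrt{C_k}\}$, we obtain
\[ \Delta_k\ge\frac{h_k}{a_k+2},\qquad \Delta_ka_k\le3h_k,\qquad \Delta_ka_k^2\ge h_k(a_k-2). \]
Multiply \eqref{eq:dy} by $(\vec q^k)\tp$, and use \eqref{eq:d} and $\vec P_k\vec q^k=\vec 0$:
\[
B_{k+1}-B_k=(1-e^{-\Delta_k})\langle\vec q^k,\vec q^k-\vec x^k\rangle_k+\Delta_k\vec c\tp\vec q^k+(\vec w^k)\tp\vec q^k .
\]
Since $\Delta_k\le0.01$, we have $0.99\Delta_k\le1-e^{-\Delta_k}\le\Delta_k$. By \eqref{eq:norms} and \eqref{eq:inv},
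\begin{align*}
(B_{k+1}-B_k)/C_k&\ge0.99\,\Delta_ka_k^2-2.01\,\Delta_ka_k-0.5\,h_ka_k\\
&\ge h_k\big(0.99(a_k-2)-6.03-0.5\,a_k\big)\ge h_k(0.49\,a_k-9).\qedhere
\end{align*}
\end{proof}

To turn this into a relative increase, we compare the sizes of $B_k$, $C_k$ and $\sigma_k$.

\begin{lemma}
\label{lem:sizes}
Let $T\ge0$ and $M=T+|\Lambda|+\kappa+1$. If $t_k\le T$, then
\begin{enumerate}
\item[(i)] $\max\{C_k,\sigma_k\}\le3\big(|B_k|+\min\{C_k,\sigma_k\}\big)$;
\item[(ii)] $|\ell_k|\le M$ and $B_k\le2M\opt$;
\item[(iii)] $|B_k|\le3Ma_kC_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:low} and \eqref{eq:elem}, $|B_k|\ge(1-\omega_k)\max\{C_k,\sigma_k\}-2\min\{C_k,\sigma_k\}$.

(ii) The right side of \eqref{eq:low} equals $C_k((1-e^{-\ell_k})\ell_k-\omega_k)$. If $\ell_k\le-1$, it is positive. Then $B_k>0$, and \eqref{eq:up} gives $\ell_k>-K\ge-M$. If $\ell_k\ge1$, it is at least $C_k\ell_k/2$. Then \eqref{eq:up} gives $C_k\le2(1+K)\opt$, so $\ell_k\le T-\Lambda+\ln(2+2K)\le M$. The bound on $B_k$ now follows from \eqref{eq:up}.

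(iii) We have $|B_k|=|(\vec q^k)\tp\vec A\tp\vec y^k|\le a_k\sqrt{C_k}\,\|\vec A\tp\vec y^k\|_k^*$. Let $\vec\xi$ be the cost shares of $\vec x^k$. Apply the triangle inequality to \eqref{eq:cert2}, writing $\nu_j^k/x^k_j=w_j^k+\eta_k/x^k_j$:
\[
\|\vec A\tp\vec y^k\|_k^*\le\sqrt{C_k}\,|\ell_k|+\sqrt{C_k}\Big(\sum_j\xi_j\ln^2\frac{\xi_j}{\xi^0_j}\Big)^{1/2}+\|\vec w^k\|_k^*+\sqrt{n\eta_k}.
\]
A term of the sum with $\xi_j\ge\xi_j^0$ is at most $\xi_j\kappa^2$. Any other term is at most $\xi^0_j$, because $u\ln^2u\le1$ on $(0,1]$. So the sum is at most $\kappa^2+1$. Also $\|\vec w^k\|_k^*+\sqrt{n\eta_k}\le\sqrt{C_k}$. Altogether, $\|\vec A\tp\vec y^k\|_k^*\le(M+\kappa+2)\sqrt{C_k}\le3M\sqrt{C_k}$.
\end{proof}

\begin{proposition}
\label{prop:infeas}
With $M$ as in Lemma~\ref{lem:sizes}, every index $m$ with $t_m\le T$ satisfies $m=O(M^2/h)$.
\end{proposition}
\begin{proof}
Let $\psi(z)=\operatorname{sign}(z)\ln(1+|z|)$, and consider the potential $\Psi_k=\psi(B_k/\sigma_k)$. Since $\psi'(z)=1/(1+|z|)$, the function $\psi$ is increasing, and for $0\le\gamma\le1/2$ and $\Delta\ge0$ it satisfies
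\begin{gather*}
\psi\big(z+\gamma(1+|z|)\big)\ge\psi(z)+\gamma/2,\qquad
\psi\big(z-\gamma(1+|z|)\big)\ge\psi(z)-2\gamma,\\
\psi(e^\Delta z)\ge\psi(z)-\Delta .
\end{gather*}
Fix $k<m$, and put $z=B_k/\sigma_k$ and $z'=B_{k+1}/\sigma_k$. Then $\Psi_{k+1}=\psi(e^{\Delta_k}z')\ge\psi(z')-\Delta_k$. We distinguish two cases.

If $a_k<40$, call step $k$ \emph{ordinary}. Lemmas~\ref{lem:dB} and~\ref{lem:sizes}(i) give $h_k\le42\Delta_k$ and
\[ B_{k+1}-B_k\ge-9h_kC_k\ge-27h_k(\sigma_k+|B_k|). \]
So $z'\ge z-27h_k(1+|z|)$, where $27h_k\le1/2$. Hence
\[ \Psi_{k+1}-\Psi_k\ge-54h_k-\Delta_k\ge-2300\,\Delta_k . \]

If $a_k\ge40$, call step $k$ \emph{short}. Lemma~\ref{lem:dB} gives $B_{k+1}-B_k\ge h_ka_kC_k/4$. Parts (i) and (iii) of Lemma~\ref{lem:sizes} give $\sigma_k+|B_k|\le4|B_k|+3C_k\le13Ma_kC_k$. So $z'\ge z+h_k(1+|z|)/(52M)$, and
\[ \Psi_{k+1}-\Psi_k\ge\frac{h_k}{104M}-\Delta_k . \]

We have $\Psi_0=0$, and Lemma~\ref{lem:sizes}(ii) gives $\Psi_m\le\ln(1+2Me^{T-\Lambda})=O(M)$. Summing over $k<m$, we find
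\[ \sum_{k<m,\ k\text{ short}}\frac{h_k}{104M}\le\Psi_m+2300\,T=O(M). \]
So there are $O(M^2/h)$ short steps with $k_0\le k<m$. In the same range there are at most $42T/h$ ordinary steps. Finally, $k_0=O(M/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By Lemma~\ref{lem:inv}, each $\vec x^k$ is positive, satisfies $\vec A\vec x^k=\vec b(t_k)$, and has a certificate of defect $\omega\le102nh^2$. Then $\sqrt\omega\le10.1\,h\sqrt n\le0.101$, and Lemma~\ref{lem:close} gives the error bound in (a). The rest of (a) is Proposition~\ref{prop:cost}, since $(1+\eps)\omega\le153nh^2$.

For (b), equation \eqref{eq:feas} gives $\Delta_k=h_k$, so $t_k\ge(k-k_0)h$, and we apply (a). Parts (c) and (d) are Propositions~\ref{prop:long} and~\ref{prop:infeas}.
\end{proof}

\section{Euler and Runge--Kutta methods on a two-node network}
\label{sec:rk}
We finish by showing that the classical explicit methods admit no analogue of Theorem~\ref{thm:disc}. Let $\vec F(\vec x)=\vec q(\vec x)-\vec x$, with domain $\Real^E_{>0}$. An explicit Runge--Kutta step of size $\tau>0$ from $\vec x$ computes stages $\vec X_1,\dots,\vec X_r$ and a new iterate $\vec x^+$ by
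\[
\vec X_i=\vec x+\tau\sum_{l<i}\alpha_{il}\vec F(\vec X_l),\qquad
\vec x^+=\vec x+\tau\sum_{i}\beta_i\vec F(\vec X_i).
\]
We assume that $\beta_i\ge0$, that $\sum_i\beta_i=1$, and that $\alpha_{21}>0$ if $r\ge2$. This covers the Euler, midpoint, Heun and classical fourth-order methods.

\begin{theorem}
\label{thm:rk}
For every such method there is a constant $c_0>0$ with the following property. Let $0<\gamma\le1/2$, and consider the problem
\[ \min\ x_1+2x_2+\gamma x_3\quad\text{s.t.}\quad x_1+x_2-x_3=1,\quad\vec x\ge\vec 0, \]
with the feasible start $\vec s=(\frac12+\gamma,\frac12,\gamma)$. For any sequence of step sizes that keeps all stages and iterates positive, at least $c_0/\gamma$ steps are needed to reach cost at most $\frac54\opt$.
\end{theorem}
\begin{proof}
In this proof, hidden constants depend only on the method. We have
\[ \vec q(\vec x)=\frac1L\Big(x_1,\ \frac{x_2}2,\ -\frac{x_3}\gamma\Big),\qquad L=x_1+\frac{x_2}2+\frac{x_3}\gamma . \]
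Thus $\|\vec F(\vec x)\|_\infty\le1+\|\vec x\|_\infty$ and $F_3(\vec x)<0$ on the whole positive orthant. Since $\vec A\vec F(\vec x)=\vec b-\vec A\vec x$, all stages and iterates are feasible. Since $\beta_i\ge0$, the third coordinate decreases along the iterates. Every iterate $\vec x$ therefore has $x_3\le\gamma$, $x_1+x_2\le3/2$ and $L\le5/2$.

Let $\alpha=\alpha_{21}$ if $r\ge2$, and $\alpha=1$ otherwise. The point $\vec x+\alpha\tau\vec F(\vec x)$ is a stage or an iterate, so its third coordinate
\[ x_3\Big(1-\alpha\tau-\frac{\alpha\tau}{\gamma L}\Big) \]
is positive. Hence $\tau<5\gamma/(2\alpha)$. By induction on $i$, all $\vec X_i$ and $\vec F(\vec X_i)$ have norm $O(1)$. So each step changes $x_2$ by $O(\gamma)$.

A feasible point has cost $1+x_2+(1+\gamma)x_3$, and $\opt=1$. To reach cost $5/4$, the coordinate $x_2$ must fall from $1/2$ to at most $1/4$, which takes at least $c_0/\gamma$ steps.
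\end{proof}

On this instance $\mathcal D=1$, both $\Lambda$ and $K$ are $O(1)$, and $\kappa=O(\ln(1/\gamma))$. For $\gamma=2^{-p}$ the input has $O(p)$ bits. The continuous dynamics reaches cost $\frac54\opt$ in time $O(1)$, and the stabilized scheme does so in $O(p)$ steps, while the methods of Theorem~\ref{thm:rk} need at least $c_02^p$ steps.

\begin{thebibliography}{99}

\bibitem{ABB} F.~Alvarez, J.~Bolte, and O.~Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.} 43 (2004).

\bibitem{BBKKM} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn. Two results on slime mold computations. \emph{Theoret. Comput. Sci.} 773 (2019). arXiv:1707.06631.

\bibitem{Bon} V.~Bonifaci. On the convergence time of a natural dynamics for linear programming. \emph{Proc. ISAAC}, 2017; \emph{Algorithmica} 82 (2020). arXiv:1611.06729.

\bibitem{BCL} S.~Bubeck, M.~B. Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{Proc. ALT}, 2018.

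\bibitem{CMR} H.-H. Chou, J.~Maly, and H.~Rauhut. More is less: inducing sparsity via overparameterization. \emph{Inf. Inference} 12 (2023). arXiv:2112.11027.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952).

\bibitem{IJNT} K.~Ito, A.~Johansson, T.~Nakagaki, and A.~Tero. Convergence properties for the Physarum solver. arXiv:1101.5249, 2011.

\bibitem{JZ} A.~Johannson and J.~Zou. A slime mold solver for linear programming problems. \emph{Proc. Computability in Europe}, 2012.

\bibitem{KZ} K.~O. Kortanek and J.~Zhu. A polynomial barrier algorithm for linearly constrained convex programming problems. \emph{Math. Oper. Res.} 18 (1993).

\bibitem{LV} Y.~T. Lee and S.~S. Vempala. Geodesic walks in polytopes. \emph{Proc. STOC}, 2017. arXiv:1606.04696.

\bibitem{MP} Y.~Malitsky and A.~Posch. Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. arXiv:2505.02614, 2025.

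\bibitem{MCM} J.~M\"uller, S.~\c{C}ayc{\i}, and G.~Mont\'ufar. Fisher--Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

\bibitem{NYT} T.~Nakagaki, H.~Yamada, and \'A.~T\'oth. Maze-solving by an amoeboid organism. \emph{Nature} 407 (2000).

\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{NT} Yu.~Nesterov and M.~J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. \emph{Found. Comput. Math.} 2 (2002).

\bibitem{PY} F.~Potra and Y.~Ye. A quadratically convergent polynomial algorithm for solving entropy optimization problems. \emph{SIAM J. Optim.} 3 (1993).

\bibitem{SV} D.~Straszak and N.~K. Vishnoi. On a natural dynamics for linear programming. \emph{Proc. ITCS}, 2016. arXiv:1511.07020.

\bibitem{TKN} A.~Tero, R.~Kobayashi, and T.~Nakagaki. A mathematical model for adaptive transport network in path finding by true slime mold. \emph{J. Theoret. Biol.} 244 (2007).

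\bibitem{Weed} J.~Weed. An explicit analysis of the entropic penalty in linear programming. \emph{Proc. COLT}, 2018. arXiv:1806.01879.

\bibitem{Zhu} J.~Zhu. A path following algorithm for a class of convex programming problems. \emph{Z. Oper. Res.} 36 (1992).

\end{thebibliography}
\end{document}
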